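# Approximating the Width Without a Trusted Curator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hale and Sheffet showed that a trusted curator can privately approximate the width of a point set on a grid of granularity τ while omitting a number of points that grows only like log log(1/τ). We ask how much of this guarantee survives under pure local differential privacy with ε ≤ 1, where each user randomizes her own point and talks to a server for r rounds.

Fix r and a constant approximation ratio above 1. In the plane, we show that omitting only a small constant fraction of the points takes $\tilde\Theta(\tau^{-2/(r+1)}/\varepsilon^2)$ users. More generally, we determine the optimal number of omitted points in the plane up to factors polylogarithmic in 1/τ. In every fixed dimension d ≥ 3 we prove a lower bound of $\tilde\Omega(\tau^{-2d/(r+2)}/\varepsilon^2)$ users. The lower bounds are unconditional. They hold even if every user speaks in every round and only the value of the width is released.

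**Keywords and phrases** Local differential privacy, width approximation, round complexity, lower bounds

## 1 Introduction

A *slab* is the region between two parallel hyperplanes, and the *width* $w^*(P)$ of a dataset $P\subset\mathbb R^d$ is the width of the thinnest slab containing it. A private algorithm cannot account for every point, so it aims for a bi-criteria answer. A number $\tilde w$ is a *(γ, Δ)-approximation* if $\tilde w\le(1+\gamma)w^*(P)$ and some slab of width $\tilde w$ contains all but Δ points of P.

**Central algorithms.** Building on Chan's scheme [3], Hale and Sheffet [10] gave an ε-differentially private algorithm for data on a grid of granularity τ. With probability 1 − β it achieves

$$\Delta=O\Big(\frac d\varepsilon\log\frac{\log(1/\tau)}{\gamma\beta}\Big).$$

The grid is thus almost free, which matters because they regard τ as exponentially small. Their algorithm asks for the largest number of points in *any* slab of a given width, and a curator who holds the data evaluates this maximum.

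**The setting: a fine grid and no curator.** We study whether the guarantee can be strengthened to local differential privacy (LDP). The dimension d is a constant, and each of n users holds a point of $\mathcal G=\{0,\tau,\dots,1\}^d$, where 1/τ ≥ 8 is an integer. Throughout, 0 < ε ≤ 1 and

$$m=\varepsilon^2n\ge1 .$$

One might hope to pay only the usual local price, $\Delta=\tilde O(\sqrt n/\varepsilon)$. For the smallest enclosing disk, a single round of noisy counts on a quadtree achieves this. We show that for the width the grid is expensive, and that only many rounds remove its cost.

**Our contribution.** Define

$$F_1(m,\tau)=\min\{1,(\tau m)^{-1/2}\},\qquad F_r(m,\tau)=\min\Big\{1,\ \max\big\{m^{-1/2},\ \tau^{-1}m^{-(r+1)/2}\big\}\Big\}\quad(r\ge2).$$

▶ **Theorem 1.** *For every d ≥ 2 there are c, C > 0 such that the following holds. Let γ ≥ 0 and $\kappa=1+\gamma\le c\tau^{-d}$. Suppose an r-round ε-LDP protocol (γ, Δ)-approximates the width of every input with probability at least 2/3.*

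*(a) If d = 2, then $\Delta+1\ge cn\cdot\max\{m^{-1/2},\,F_r(Crm,\sqrt\kappa\,\tau)\}$.*

*(b) If d ≥ 3 and Δ + 1 ≤ cn, then $Crm\log(1/\tau)\ge(\tau^{-d}/\kappa)^{2/(r+2)}$.*

▶ **Theorem 2.** *There is c > 0 such that for d = 2, r ≥ 1, 0 < γ ≤ 1 and 0 < β ≤ 1/2, some r-round ε-LDP protocol returns, with probability at least 1 − β, a slab of width at most $(1+\gamma)w^*(P)$ that omits at most*

$$\Delta=n\,F_r\Big(\frac{c\gamma^2m}{\log^7(1/(\tau\beta))},\ \tau\Big)\ \text{ points.}$$

In the plane, for constant γ and β, the bounds match up to a constant factor and a polylogarithmic factor in m. They have the following consequences once m exceeds a large constant.

- With one round the optimum is $\tilde\Theta(\min\{n,\sqrt{n/\tau}/\varepsilon\})$. This is the error of dividing the users among 1/τ directions, so the fine cover of directions that [10] avoids cannot be beaten.
- With a constant number r of rounds, omitting at most a small constant fraction takes $\tilde\Theta(\tau^{-2/(r+1)}/\varepsilon^2)$ users. A curator needs only O(log log(1/τ)/ε).
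- If m is superpolylogarithmic and subpolynomial in 1/τ, the same goal takes $(2+o(1))\log(1/\tau)/\log m$ rounds. That many rounds already give $\Delta=\tilde O(\sqrt n/\varepsilon)$.

The exponent has a geometric explanation. The hard input is spread over the grid points of a thin random slab. We prove that a round can shrink the region known to contain the slab by a factor of only about m. This remains true *below* the grid spacing, until the slab holds about m grid points. The grid has about $\tau^{-2}$ points, so the threshold is $m^r\cdot m=\tau^{-2}$.

**Organization.** Section 2 gives the model and standard tools. Section 3 proves Theorem 1 from a smoothing lemma, which is proved in Section 4. Section 5 proves Theorem 2, and Section 6 lists open problems.

**Related work.** Non-private approximation schemes for the width appear in [3, 1], and recent private geometric algorithms in the central model include [17, 15]. We know of no earlier bounds for the width under LDP. For k-means clustering, one round suffices [4].

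Kasiviswanathan et al. [14] first showed that interaction helps local protocols. Joseph, Mao and Roth [13] separated r from r + 1 rounds of sequentially interactive protocols by pointer chasing. Daniely and Feldman [7] and Dagan and Feldman [6] proved non-interactive lower bounds for learning halfspaces. The bound of [7] is in terms of margin complexity, which can be large even in constant dimension [11]. These are the closest precedents for our case r = 1, along with the lower bounds for answering all halfspace counts [16] and general linear queries [9]. A dependence of the form $x^{1/r}$ on the number of rounds also arises in distributed planar linear programming [2].

Our privacy tools come from [8, 9, 12]. The smoothing lemma is a lattice form of the classical $L^2$ smoothing of the Radon transform, and we prove it by expanding a square, in the spirit of Córdoba [5].

## 2 Preliminaries

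The letters c and C denote positive constants that depend only on d. We rescale $\mathcal G$ to have unit spacing and write $\langle f,D\rangle=\sum_pf(p)D(p)$. A maximum over f ranges over all $f:\mathcal G\to[-1,1]$.

### 2.1 Local Differential Privacy

User i holds $p_i\in\mathcal G$. A protocol begins with a public random string. In each round the server assigns every user a randomizer $Q_i(\cdot\mid p)$ with finitely many messages, chosen as a function of the string and all earlier messages. The users independently send $z_i\sim Q_i(\cdot\mid p_i)$. The output is a function of the transcript.

The protocol is *ε-LDP* if, for every value of the string, changing one $p_i$ changes the probability of any message sequence by a factor of at most $e^\varepsilon$. Private coins kept between rounds add no power, since a user can resample them given her point and her past messages.

Fix a possible transcript of the first few rounds. Its likelihood has the form $\prod_iL_i(p_i)$, and privacy gives $L_i(p)\le e^\varepsilon L_i(p')$ for all p, p′. If the points are i.i.d. from D, the next messages are conditionally independent, with laws

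$$q_i^D(z)=\frac{\langle L_i\,Q_i(z\mid\cdot),D\rangle}{\langle L_i,D\rangle}.$$

The following is a variant of a bound of Duchi, Jordan and Wainwright [8].

▶ **Lemma 3.** *Fix such a transcript and a user i. For random distributions D, D′ on $\mathcal G$,*

$$\mathbb E\,\mathrm{KL}(q_i^{D'}\|q_i^D)\le C\varepsilon^2\max_f\mathbb E\langle f,D-D'\rangle^2 .$$

**Proof.** Fix $p_0\in\mathcal G$. Put $u=L_i/L_i(p_0)$ and, for each possible message z, put $v_z=u\,Q_i(z\mid\cdot)/Q_i(z\mid p_0)$. By privacy before and after the round, both functions take values in $[e^{-\varepsilon},e^\varepsilon]$, so they are within 2ε of 1. We have $q_i^D(z)=Q_i(z\mid p_0)\langle v_z,D\rangle/\langle u,D\rangle$. Bounding KL by χ² gives

$$\mathrm{KL}(q_i^{D'}\|q_i^D)\le C\sum_zQ_i(z\mid p_0)\big(\langle v_z-1,D-D'\rangle^2+\langle u-1,D-D'\rangle^2\big).$$

Now take expectations. ◀

### 2.2 Planar Geometry

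We use four classical facts.

- The thinnest slab around a non-collinear planar set has a boundary line through two of its points.
- (Helly) Finitely many planar convex sets have a common point if every three do.
- (John) The smallest ellipse around a planar convex body, shrunk by a factor of 2 about its center, lies inside the body.
- (Pick) A finite non-collinear $Y\subset\mathbb Z^2$ has $\mathrm{area}(\mathrm{conv}\,Y)\ge(|Y|-2)/2$.

### 2.3 Baseline

Our protocols access the data only through the following case of the factorization mechanism [8, 9].

▶ **Lemma 4.** *Fix a family of subsets of $\mathcal G$, called pieces, with each point in at most t pieces. Fix q query sets, each a disjoint union of at most s pieces. A one-round ε-LDP protocol estimates $|P\cap Y|$ for all query sets Y within $O(\sqrt{stn\log(2q/\beta)}/\varepsilon)$, with probability at least 1 − β.*

**Proof.** Let v(p) be the incidence vector of p in the pieces, padded by one coordinate to have norm $\sqrt t$. For a public standard Gaussian vector $g_i$, user i sends the randomized response $z_i\in\{\pm1\}$ of $\mathrm{sign}(g_i\cdot v(p_i))$. Then $\mathbb E[z_ig_i]=v(p_i)/A$, where $A=\sqrt{\pi t/2}/\tanh(\varepsilon/2)$.

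If $1_Y$ marks the pieces of Y, then $A\sum_iz_i\,(g_i\cdot1_Y)$ is an unbiased estimate of $|P\cap Y|$. Its terms are independent and subgaussian with parameter $O(A\sqrt s)$. A union bound finishes the proof. ◀

## 3 The Lower Bound

Let k = d − 1. Let N be the largest multiple of 3 with 4dN ≤ 1/τ, and let $X=\{1,\dots,N\}^k$. For an affine function $\ell(x)=a\cdot x+b$ and h > 0, let $U(\ell,h)$ be the uniform distribution on

$$\{(x,y)\in X\times\mathbb Z:\ 0\le y-\ell(x)<h\}.$$

If this set is empty, let $U(\ell,h)$ be the point mass at the origin. We allow h to be far smaller than 1.

Call a random ℓ *generic* if (a, b) is uniform modulo $\mathbb Z^d$. Then for distinct $x,x'\in X$ the pair $(\ell(x),\ell(x'))$ is uniform modulo $\mathbb Z^2$. By pairwise independence, for $X'\subseteq X$ and an interval I,

$$\#\{(x,y)\in X'\times\mathbb Z:\ y-\ell(x)\in I\}\ \text{ has mean }|X'||I|\text{ and variance at most }|X'||I|.\tag{1}$$

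A *W-step* is a random affine function with slope uniform in $[0,W/N]^k$ and an independent offset uniform in [0, W]. Its values on X lie in [0, dW]. Given a smallest thickness $h_*>0$, put

$$\zeta=\frac{1+1/h_*}{N^k},\qquad \Phi(\rho)=\begin{cases}\rho& d=2,\\ \rho^2\log N& d\ge3.\end{cases}$$

The next lemma says that a query chosen with knowledge of the slab at scale W barely sees its structure at a finer scale w.

▶ **Lemma 5 (Smoothing).** *Let ℓ be generic and let ξ be an independent W-step. Let $h,h'\in[h_*,w]$, where w ≤ W, and let ν be a fixed affine function with 0 ≤ ν ≤ 2dw on X. Extending f by zero outside $\mathcal G$,*

$$\mathbb E_\ell\max_f\mathbb E_\xi\big\langle f,\ U(\ell+\xi+\nu,h)-U(\ell+\xi,h')\big\rangle^2\le C\big(\Phi(w/W)+\zeta\big).$$

### 3.1 The Hard Distributions

Choose ratios $\rho_1,\dots,\rho_r\in(0,1/2]$ and a weight α ∈ (0, 1]. Set

$$h_0=N,\qquad h_j=\rho_jh_{j-1},\qquad h_*=h_r/\Lambda,\quad\text{where }\Lambda=13d\kappa .$$

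Let $\ell_0$ have coefficients uniform in $[0,1]^d$, and let $\ell_j=\ell_{j-1}+\xi_j$ for an independent $h_{j-1}$-step $\xi_j$. Every $\ell_j$ is generic and has slope in $[0,3]^k$, and $0\le\ell_r-\ell_j\le2dh_j$ on X. The users' points are drawn i.i.d. from one of

$$D^{\rm thin}=U(\ell_r,h_*),\qquad D^{\rm mix}=(1-\alpha)D^{\rm thin}+\alpha\,U(\ell_r,h_r).$$

All the distributions we use are supported in $[0,4dN]^d$, hence on $\mathcal G$.

▶ **Proposition 6.** *There is $c_0>0$, depending only on d, such that the following holds. If $N^kh_r\ge1/c_0$ and*

$$m\Big[\sum_{j<r}\big(\Phi(\rho_j)+\zeta\big)+\alpha^2\big(\Phi(\rho_r)+\zeta\big)\Big]\le c_0,\tag{2}$$

*then every protocol as in Theorem 1 has $\Delta+1>c_0\alpha n$.*

**Proof.** Suppose $\Delta+1\le c_0\alpha n$, with $c_0$ small.

*Separation.* A sample from $D^{\rm thin}$ has width at most $h_*$. So on this input $\tilde w\le\kappa h_*$ with probability at least 2/3.

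For $D^{\rm mix}$, use the coordinates $(x,z)$, where $z=y-\ell_r(x)$. Cut the box $(0,N]^k\times[0,h_r)$ into thirds along every axis, and consider the $2^d$ corner cells. By (1) and Chebyshev's inequality, with probability at least 0.95 each corner has mass at least $3^{-d}/2$ under $U(\ell_r,h_r)$. In that case, with probability at least 0.95 each corner receives more than Δ sample points.

A slab that omits at most Δ points then contains a point of every corner. The convex hull of these points contains the central cell, since each closed orthant around a point of that cell holds one of them. The central cell contains a ball of diameter $h_r/3$. Our change of coordinates expands distances by at most $1+3\sqrt k\le4d$, so the slab has width at least $h_r/(12d)>\kappa h_*$. Hence on this input $\tilde w\le\kappa h_*$ with probability at most $1-0.9\cdot\frac23=0.4$.

*Indistinguishability.* Put $D_j=U(\ell_j,h_j)$ for j < r and $D_r=D^{\rm thin}$. Define an *ideal* execution: draw $\ell_0,\dots,\ell_r$ and the public string, and in round j draw the messages independently from the laws $q_i^{D_j}$. Let D be either $D^{\rm thin}$ or $D^{\rm mix}$. The real execution on D is the same process with $q_i^D$ in every round. Apply the chain rule to the joint law of the $\ell_j$ and the transcript:

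$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})=\sum_{j=1}^r\sum_{i=1}^n\mathbb E_{\rm ideal}\,\mathrm{KL}(q_i^{D_j}\|q_i^D).$$

In the ideal execution, the first j − 1 rounds depend on the affine functions only through $\ell_0,\dots,\ell_{j-1}$. Conditioned on those rounds and those functions, the steps $\xi_j,\dots,\xi_r$ keep their original law. By Lemma 3, round j therefore contributes at most

$$Cm\cdot\mathbb E_{\ell_{j-1}}\max_f\mathbb E_{\xi_j,\dots,\xi_r}\langle f,D-D_j\rangle^2.\tag{3}$$

For j < r, move the expectation over $\nu=\ell_r-\ell_j$ outside the maximum, which can only increase (3). Apply Lemma 5 with $W=h_{j-1}$, $w=h'=h_j$ and $h\in\{h_*,h_r\}$. By convexity of the square, (3) is at most $Cm(\Phi(\rho_j)+\zeta)$.

For j = r, the difference $D-D_r$ is either zero or $\alpha(U(\ell_r,h_r)-U(\ell_r,h_*))$. Lemma 5 with ν = 0 bounds (3) by $Cm\alpha^2(\Phi(\rho_r)+\zeta)$.

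By (2) and Pinsker's inequality, both real executions are within total variation distance 1/20 of the ideal one. This contradicts 2/3 − 0.4 > 1/10. ◀

### 3.2 Choosing the Scales

**Proof of Theorem 1.** Let B be a large constant. The assumption $\kappa\le c\tau^{-d}$ makes N and $N^d/\Lambda$ larger than any constant we need.

*The bound $cn/\sqrt m$ in (a).* This is a standard testing argument (cf. [12]). Let $\alpha=(Bm)^{-1/2}$. Compare the input with all users at the origin to the input in which each user independently moves, with probability α, to a random corner of the square.

The likelihood ratio of a transcript is $\prod_i(1+\alpha(u_i-1))$, where $u_i$ is the average of $L_i(p)/L_i(0)$ over the corners p. Under the first input $\mathbb Eu_i=1$, and always $u_i\in[e^{-\varepsilon},e^\varepsilon]$. Expanding the logarithm to second order bounds the KL divergence by $Cm\alpha^2=C/B$.

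The correct answer on the first input is 0. If Δ + 1 ≤ cαn, then with probability 0.9 the second input has more than Δ points at each corner, and every correct answer is positive. This is a contradiction as before.

*Part (a), r = 1.* Take $\rho_1=\sqrt\Lambda/N$. Then $h_1=\sqrt\Lambda$, $h_*=1/\sqrt\Lambda$ and $\zeta\le2\rho_1$. Proposition 6 applies with $\alpha^2=\min\{1,1/(Bm\rho_1)\}$, which gives the claim.

*Part (a), r ≥ 2.* Let M = Brm and $\alpha^2=\min\{1,N^2/(\Lambda M^{r+1})\}$. It suffices to show Δ + 1 ≥ cαn. If $\alpha^2M<2$, this follows from the bound $cn/\sqrt m$. Otherwise take $\rho_j=1/M$ for j < r and $\rho_r=1/(\alpha^2M)$. Then

$$Nh_*=\frac{N^2}{\Lambda\alpha^2M^r}\ge M\qquad\text{and}\qquad N^2\ge\alpha^2M^{r+1}\ge M^2 .$$

Hence ζ ≤ 2/M, the left side of (2) is at most 3/B, and Proposition 6 applies.

*Part (b).* Let M = Brm log N, and suppose $M^{(r+2)/2}\le N^d/\Lambda$. Take α = 1 and $\rho_j=M^{-1/2}$ for all j. Then $N^kh_*\ge M$, and $M\le N^{2d/3}\le N^k$. Again ζ ≤ 2/M and the left side of (2) is at most 3/B, so $\Delta+1>c_0n$. Thus $\Delta+1\le c_0n$ forces $M>(N^d/\Lambda)^{2/(r+2)}$. ◀

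The same construction applies to another basic task.

▶ **Corollary 7.** *Let d = 2. If an r-round ε-LDP protocol outputs a point of conv(P) with probability at least 2/3 on every input, then $Crm\ge\tau^{-2/(r+1)}$.*

**Proof.** Let M = Brm and suppose $N^2\ge10M^{r+1}$. Use r + 1 steps, with $\rho_j=1/M$ for j ≤ r and $h_*=h_{r+1}=h_r/10$. Then ζ ≤ 2/M. Draw the data from $U(\ell_{r+1},h_*)$. By the bound on (3), the execution is within distance 1/20 of an ideal one that uses $U(\ell_j,h_j)$ in each round j.

The ideal output is independent of the offset of $\xi_{r+1}$, so it satisfies $0\le y-\ell_{r+1}(x)\le h_*$ with probability at most 1/10. By (1), this region contains conv(P) except with probability 1/M. The success probability is therefore below 2/3. ◀

## 4 Averaging over a Random Slab

**Proof of Lemma 5.** We may replace $U(\cdot,h)$ by the measure that gives mass $1/(N^kh)$ to each point of its defining set. The two differ in $\ell_1$ norm by |Z − 1|, where Z is the total mass of the new measure, and (1) gives $\mathbb E(Z-1)^2\le1/(N^kh)\le\zeta$. We do the same for h′.

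For $x\in X$ define

$$\psi_x(t)=\frac1h\mathbf 1[0\le t-\nu(x)<h]-\frac1{h'}\mathbf 1[0\le t<h'].$$

This function has integral zero, has $L^1$ norm at most 2, and is supported in [0, (2d + 1)w]. Its compactly supported antiderivative $\Psi_x$ therefore has $\|\Psi_x\|_1\le Cw$.

Write $\xi(x)=a\cdot x+b$, and put $z_p=y-\ell(x)$ for $p=(x,y)\in X\times\mathbb Z$. Let S be the set of such p with $0\le z_p\le(3d+1)W$. No other point can contribute, so the inner product in the lemma becomes

$$H(a,b)=N^{-k}\sum_{p\in S}f(p)\,\psi_x(z_p-a\cdot x-b).$$

We use this formula to define H for all real (a, b).

**Expanding the square.** Fix a smooth, compactly supported ω ≥ 0 on $\mathbb R$ with ω ≥ 1 on [0, 1]. The density of a is at most $\Omega(a)=\prod_i\frac NW\omega(Na_i/W)$, and that of b is at most 1/W. Writing $p=(x,y)$ and $p'=(x',y')$,

$$\mathbb E_\xi H^2\le\frac1W\iint\Omega(a)H(a,b)^2\,db\,da\le\frac1{WN^{2k}}\sum_{p,p'\in S}\big|G_{x,x'}(z_p-z_{p'})\big|,\tag{4}$$

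where, with $\check\psi(t)=\psi(-t)$,

$$G_{x,x'}(t)=\int\Omega(a)\,(\psi_x*\check\psi_{x'})\big(t-a\cdot(x-x')\big)\,da .$$

The right side of (4) does not involve f. It remains to average it over ℓ.

**Distinct columns.** Let $s=\|x-x'\|_\infty\ge1$. Young's inequality gives $\|G_{x,x'}\|_1\le C$. For a second bound, integrate first over a coordinate $a_i$ with $|x_i-x_i'|=s$. This convolves $\psi_x*\check\psi_{x'}$ with $\omega_\sigma(t)=\omega(\pm t/\sigma)/\sigma$, where σ = Ws/N. Moving one derivative from each ψ onto $\omega_\sigma$ gives

$$\|\omega_\sigma*\psi_x*\check\psi_{x'}\|_1\le\|\omega_\sigma''\|_1\|\Psi_x\|_1\|\Psi_{x'}\|_1\le Cw^2/\sigma^2 .$$

The other coordinates of a only mix translates, with bounded total weight. So, with ρ = w/W,

$$\|G_{x,x'}\|_1\le C\min\{1,(\rho N/s)^2\}.$$

Since $(\ell(x),\ell(x'))$ is uniform modulo $\mathbb Z^2$, averaging over ℓ turns the sum over y and y′ into an integral over $z_p$ and $z_{p'}$. The pair (x, x′) thus contributes at most $(3d+1)W\|G_{x,x'}\|_1$ to the expectation of the sum in (4).

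**Equal columns.** Here $G_{x,x}=\|\Omega\|_1\,\psi_x*\check\psi_x$. For fixed y,

$$\sum_{y'}|G_{x,x}(y-y')|\le C\|\psi_x\|_1\sup_t\sum_{y'\in\mathbb Z}|\psi_x(t+y')|\le C(1+1/h_*).$$

The expected number of y with $(x,y)\in S$ is (3d + 1)W.

**Summing.** Each x has $O(s^{k-1})$ points x′ at distance s. So the expectation of (4) is at most

$$C\zeta+\frac C{N^k}\sum_{s=1}^Ns^{k-1}\min\{1,(\rho N/s)^2\}.$$

For k = 1 the sum is at most $\int_0^\infty\min\{1,(\rho N/s)^2\}\,ds=2\rho N$. For k ≥ 2 it is at most $\rho^2N^2\sum_ss^{k-3}\le C\rho^2N^k\log N$. ◀

## 5 A Matching Protocol in 2D

In this section N = 1/τ, so $\mathcal G=\{0,\dots,N\}^2$, and L = log(N/β). For a slab S, let tS be its dilation by t about its midline.

We use a family $\mathcal S$ of $O(N^6)$ candidate slabs. For each line through two grid points, include the slabs between it and its parallels through the grid points off it. These have width at least 1/(2N). Also include the *line slab* of width 1/(8N) centered on the line. Doubling a line slab captures no grid point off the line.

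Some $S^*\in\mathcal S$ contains P and either has width $w^*(P)$ or, when $w^*(P)=0$, is a line slab. Call $\hat c$ a *(γ, E)-estimate* for a slab S if

$$|P\cap S|-E\le\hat c\le|P\cap(1+\gamma)S|+E .$$

It suffices to obtain (γ, E)-estimates for some subfamily of $\mathcal S$ that includes $S^*$. The server then takes the thinnest S with an estimate of at least n − E. It returns (1 + γ)S, or the midline if S is a line slab. The result has width at most $(1+\gamma)w^*(P)$ and omits at most 2E points.

### 5.1 Counting Through a Window

A *window* is an ellipse R that meets $[0,N]^2$ and has semi-axes in $[N^{-2},4N]$. The *relative width* $w_R(S)$ is the width of S after an affine map takes R to the unit disk. We call S *(R, λ)-visible* if 2S meets R and $w_R(S)\ge\lambda$.

▶ **Lemma 8.** *Fix a window R, numbers λ, γ ∈ (0, 1], and $O(N^6)$ slabs with widths in [1/(8N), 4N]. With probability at least 1 − β, one ε-LDP round gives (γ, E)-estimates for all of these slabs that are (R, λ)-visible, where $E=O(nL^{3/2}/(\gamma\sqrt{\lambda m}))$.*

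**Proof.** Map R to the unit disk. The grid now lies within distance $N^{O(1)}$ of the origin. Group the visible slabs by the power of two u with $u\le w_R(S)<2u$. There are O(log N) groups, and u > λ/2 in each.

Fix a group and let ϱ = 1 + 4u. Split the plane into the zones $Z_0=\{\|p\|\le2\varrho\}$ and $Z_i=\{2^i\varrho<\|p\|\le2^{i+1}\varrho\}$ for i ≥ 1. Only O(log N) zones meet the grid. For zone i take $\lceil2\pi/\theta_i\rceil$ equally spaced unit vectors v, where $\theta_i=\gamma u/(2^{i+3}\varrho)$. Partition $\mathbb R$ into intervals J of length γu/4. The pieces are the sets $\{p\in Z_i:v\cdot p\in J\}$ with $J\subseteq[-\varrho,\varrho]$.

Consider a slab $S=\{p:b\le v^*\cdot p\le b'\}$ of the group, with $\|v^*\|=1$. Since 2S meets the unit disk, $|v^*\cdot p|\le\varrho$ on 2S. In zone i, the vector v nearest to $v^*$ satisfies $|(v-v^*)\cdot p|\le\gamma u/8$. Take the pieces of this v whose intervals meet $[b-\gamma u/8,\,b'+\gamma u/8]$. These intervals lie in [−ϱ, ϱ]. Over all zones we get s = O(log N/γ) disjoint pieces, whose union contains $S\cap\mathcal G$ and lies in (1 + γ)S.

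A point $p\in Z_i$ has $|v\cdot p|\le\varrho$ only for v in at most two arcs, of total length $O(2^{-i})$. So it lies in $O(2^{-i}/\theta_i)=O(1/(\gamma\lambda))$ pieces of each group. Apply Lemma 4 with t = O(log N/(γλ)). ◀

Call a point $o\in[0,N]^2$ an *anchor* if $o\in2S^*$. If R is the disk of radius $N^{-2}$ around an anchor, then $S^*$ is (R, 1)-visible. The early rounds will find either an anchor or a small window.

### 5.2 The Protocol

Let $m'=c\gamma^2m/L^7$. If $F_r(m',\tau)=1$, Theorem 2 is trivial, so assume otherwise.

For r = 1, apply Lemma 8 to the disk of radius N concentric with the square, with λ = 1/N. This covers all candidates of width at least 1. Every other candidate contains O(N) grid points, so Lemma 4 covers it with singletons as pieces. Give each call half of ε and of β. The error is $O(nL^{3/2}\sqrt{N/m}/\gamma)$, as required.

Now let r ≥ 2 and $K=\lceil m'\rceil$. Then K ≥ 2 and $N^2\le K^{r+1}$. If r exceeds $\lceil2\log_2N\rceil$, lower it to this value, for which $K^r\ge N^2$. Set

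$$\lambda_0=\frac1{6K},\qquad\lambda_1=\frac{\min\{1,K^r/N^2\}}{64},\qquad E_0=\frac{C_1nL^{5/2}}{\sqrt{\lambda_0m}},\qquad E_1=\frac{C_1nL^{5/2}}{\gamma\sqrt{\lambda_1m}},$$

where $C_1$ is a large constant. For small enough c we have $E_0\le n/(100r)$ and

$$2E_1\le n\max\{m'^{-1/2},\,Nm'^{-1/2}K^{-r/2}\},$$

which is at most the bound in Theorem 2. For nonempty $T\subseteq\mathcal G$, let R(T) be the smallest ellipse around the $N^{-2}$-neighborhood of conv T. By John's theorem it is a window.

---

**Algorithm 1** Locally Private Width in r ≥ 2 Rounds.

Each call to Lemma 4 or 8 uses privacy ε/(3r) and failure probability β/(3r). Set $T_0=\mathcal G$ and write $R_j=R(T_j)$. If some $T_j$ is empty, abort. Any point $o_j$ left undefined is the origin.

1. **Rounds j = 1, …, r − 1.** For $S\in\mathcal S$, let $S^+$ be S widened about its midline to relative width $\max\{w_{R_{j-1}}(S),\lambda_0\}$. Use Lemma 8 to obtain $(1,E_0)$-estimates for the $(R_{j-1},\lambda_0)$-visible slabs $S^+$. Call S *heavy* if $S^+$ has an estimate of at least $n-E_0$.
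   - Let $o_j\in[0,N]^2$ be a point that lies in $2S^+$ for every heavy S.
   - If some heavy S has $w_{R_{j-1}}(S^+)=\lambda_0$, set $T_j=T_{j-1}\cap2S^+$ for one such S. Otherwise set $T_j=T_{j-1}$.
2. **Also in round r − 1,** provided $\mathrm{area}(R_{r-2})\le16K^3$. Let $\mathcal Y$ consist of the intersections of $T_{r-2}$ with two arbitrary slabs that are collinear or have at most K points. Estimate $|P\cap Y|$ within $E_0$ for all $Y\in\mathcal Y$. Let $o_0\in[0,N]^2$ lie in conv Y for every Y whose estimate is at least 0.9n.
3. **Round r.** For $R=R_{r-1}$, and for the disk R of radius $N^{-2}$ around each of $o_0,\dots,o_{r-1}$, obtain $(\gamma,E_1)$-estimates for the $(R,\lambda_1)$-visible candidates. Choose the output as described at the start of Section 5.

---

▷ **Claim 9.** Step 2 can be carried out with two calls to Lemma 4.

*Proof.* Halfplanes cut out $N^{O(1)}$ subsets of $\mathcal G$, so $|\mathcal Y|=N^{O(1)}$. For sets of at most K points, use singletons, with s = K and t = 1.

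Any other Y is a run of more than K consecutive grid points on a line, since $T_{r-2}$ is the intersection of $\mathcal G$ with a convex set. The primitive direction vector of this line lies in $(R_{r-2}-R_{r-2})/K$, a centered ellipse of area O(K). By Pick's theorem this ellipse has O(K) lattice points or only collinear ones. In either case there are O(K) directions.

As pieces, take the dyadic blocks of consecutive grid points on all lines in these directions. Then s = O(log N) and t = O(K log N). Both calls have error at most $E_0$. ◁

**Proof of Theorem 2 for r ≥ 2.**

*Privacy.* There are at most 2r + 2 ≤ 3r calls, each ε/(3r)-LDP, so basic composition applies.

*Utility.* With probability at least 1 − β all estimates are as accurate as stated, since r = O(L). Assume this. We must show that $S^*$ is visible in some call of Step 3. This holds if some $o_j$ is an anchor, so assume that none is.

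For heavy S, the slab $2S^+$ omits at most $2E_0$ points. Hence every $T_j$ holds at least 0.98n data points. In particular $S^*$ meets every $R_j$, and so $S^*$ is heavy in every round of Step 1. Any three slabs $2S^+$ with S heavy share a data point, so $o_j$ exists by Helly's theorem.

If $w_{R_{j-1}}(S^*)\ge\lambda_0$, then $S^*$ is not widened and $o_j$ is an anchor. So $w_{R_{j-1}}(S^*)<\lambda_0$, and round j intersects $T_{j-1}$ with a slab of relative width $2\lambda_0$. Such a slab covers at most a $4\lambda_0/\pi$ fraction of $R_{j-1}$. Taking the $N^{-2}$-neighborhood adds at most 1 to the area. By John's theorem,

$$\mathrm{area}(R_j)\le\frac{\mathrm{area}(R_{j-1})}K+4,\qquad\text{and so}\qquad\mathrm{area}(R_j)\le\frac{8N^2}{K^j}+8 .$$

As $N^2\le K^{r+1}$, Step 2 is executed. Each set whose estimate is at least 0.9n holds more than 2n/3 data points, so $o_0$ exists by Helly's theorem.

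The set $Y^*=S^*\cap T_{r-1}$ holds at least 0.98n data points. If it were in $\mathcal Y$, then $o_0\in\mathrm{conv}\,Y^*\subseteq S^*$ would be an anchor. Thus $Y^*$ is not collinear and has more than K grid points. Pick's theorem gives

$$\frac K4\le\mathrm{area}(S^*\cap R_{r-1})\le w_{R_{r-1}}(S^*)\cdot\mathrm{area}(R_{r-1})\le16\,w_{R_{r-1}}(S^*)\max\Big\{\frac{N^2}{K^{r-1}},1\Big\}.$$

Hence $w_{R_{r-1}}(S^*)\ge\lambda_1$, and $S^*$ is $(R_{r-1},\lambda_1)$-visible. ◀

## 6 Open Problems

We have matching bounds only in the plane. For d ≥ 3, Theorem 1 shows that $m=\tau^{-o(1)}$ forces an unbounded number of rounds, but we do not know the optimal exponent.

We have also not optimized computation. Our server enumerates poly(1/τ) candidate slabs. Can the same trade-off be reached in time poly(n, log(1/τ))?

Finally, several models lie between a trusted curator and purely local randomization. It would be interesting to determine the trade-off between rounds and grid size under shuffling or secure aggregation.
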